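# Hypersurfaces at a Positive Angle in Gaussian Feature Space Are Flat and Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for kernelized low-rank representation assume that the data manifolds span independent subspaces of feature space. We ask when these subspaces meet at a positive angle. For a class of kernels containing the Gaussian kernel, inhomogeneous polynomial kernels and their products, we show that two connected $C^1$ hypersurfaces of $\mathbb R^d$, $d\ge2$, can have this property only if they lie in distinct parallel hyperplanes. For every other pair, a normalized off-block norm of the representation tends to its largest possible value, under i.i.d. sampling with full support and regularization $o(n)$. The main step is a theorem in complex analysis: two irreducible closed analytic hypersurfaces of $\mathbb C^d$ at positive distance are parallel hyperplanes. For the Gaussian kernel and algebraic manifolds of any dimension, we give an exact criterion for a positive angle and an explicit lower bound on that angle.

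## I. Introduction

Kernel methods for clustering rest on the hope that a feature map turns curved manifolds into independent linear subspaces. Wang, Saligrama and Castañón [1] build a structural similarity on this premise. Assuming independence, they bound the entries of the kernelized low-rank representation (KLRR) that link different manifolds. They then apply the method to curves in the plane and to other data, using Gaussian and polynomial-times-Gaussian kernels.

Consider observations drawn from two plane curves. The Gaussian kernel matrix of distinct points is invertible, so the independence assumption holds for every labeling, including a random one. For independence to say something about the curves, it must hold with a margin that survives further sampling. That is, the closed spans of the two curves must meet at a positive angle. One might expect this for curves that are far apart, since their individual feature vectors are almost orthogonal.

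We show that the angle is zero unless the curves are straight and parallel. Their length, their distance and the bandwidth play no role. The same holds for connected $C^1$ hypersurfaces in every dimension $d\ge2$, and for every nonlinear kernel used in the experiments of [1] (Theorem 7).

Low-rank representation of linear subspaces was developed in [2], [3]. Ji et al. [4] observe that a standard feature map need not produce subspace structure, and [5] compares nonlinear methods empirically. De Vito, Rosasco and Toigo [6] study when the feature span of one set determines that set, which can fail for the Gaussian kernel. The closest mathematical work concerns interpolation from complex hypersurfaces in Fock space [7], [8]. Pingali and Varolin [8] show that interpolation from $x^2y^2=1$ fails because its two components approach each other at infinity. Our Lemma 2 uses the same obstruction. In comparison, we prove that it is present for every pair of hypersurfaces other than parallel hyperplanes, algebraic or not.

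This is the content of Theorem 6, which needs no assumption on growth, curvature or singularities. Disjointness would not suffice there: every analytic curve in $\mathbb C^2$ is avoided by a properly embedded holomorphic disc [9]. The theorem is a complex analogue of the strong half-space theorem for minimal surfaces [10], and we know of no earlier proof. The idea of proving such theorems by coupling Brownian motions is due to Neel [11]. His coupling drives two particles together, whereas ours makes their difference converge.

For KLRR, the consequence is that the Cauchy–Schwarz bound on the off-diagonal block, which holds for any labeling, cannot be improved by a constant factor for these hypersurfaces. This statement concerns the worst direction in the block. We claim no lower bound on individual entries or on clustering error. In higher codimension an improvement is possible for curved manifolds, and for algebraic manifolds under the Gaussian kernel we determine exactly when (Theorem 8).

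## II. Angles and Low-Rank Representations

### A. Leakage of the Low-Rank Transformation

Let $k(x,y)=\langle\phi(x),\phi(y)\rangle$ be a continuous real kernel on $\mathbb R^d$, with $\phi$ taking values in a complex Hilbert space $\mathcal H$. Inner products are linear in the first argument. For $M\subset\mathbb R^d$, let $H(M)$ be the closed span of $\phi(M)$. The cosine of the smallest principal angle between two manifolds is
$$\rho=\rho(M_1,M_2)=\sup\{|\langle u,v\rangle| : u\in H(M_1),\ v\in H(M_2),\ \|u\|=\|v\|=1\}.$$
Since $k$ is real, real linear combinations of feature vectors give the same supremum.

Take $n$ observations from $M_1$ and $M_2$, with kernel matrix $K=U\operatorname{diag}(s_i)U^T$. For $\lambda>0$, the KLRR minimizes $\frac12\|\phi(X)-\phi(X)Z\|_F^2+\lambda\|Z\|_*$. It is given by [1, Thm. 1]
$$Z=U\operatorname{diag}\big((1-\lambda/s_i)_+\big)U^T.$$

For a positive semidefinite $n\times n$ matrix $A$, let $\gamma(A)$ be the least $\gamma\ge0$ such that
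$$|u^TAv|\le\gamma\sqrt{u^TAu}\,\sqrt{v^TAv} \tag{1}$$
whenever $u$ is supported on the observations from $M_1$ and $v$ on those from $M_2$. We call $\gamma(I-Z)$ the *leakage*. It is the operator norm of the off-diagonal block of $Z$, normalized by the diagonal blocks of $I-Z$. It vanishes exactly when $Z$ is block diagonal, and by Cauchy–Schwarz it is at most 1 for every labeling.

Some normalization is needed when $K$ is invertible. For $\lambda<\min s_i$ we have $I-Z=\lambda K^{-1}$, so all off-diagonal entries shrink with $\lambda$, within blocks as well as between them. In this regime (1) gives, for observations on different manifolds,
$$|z_{ij}|\le\gamma(I-Z)\cdot\lambda\Big(\sum_l s_l^{-2}\Big)^{1/2}.$$
The bound of [1, Thm. 2] is this inequality with the leakage replaced by its trivial bound 1. The angle decides whether the leakage stays below 1.

**Theorem 1.** *For every sample and every $\lambda>0$,*
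$$1-\gamma(I-Z)\ge\tfrac12(1-\rho).$$
*Suppose the labeled observations are i.i.d. with full support, meaning that each nonempty relatively open subset of $M_i$ has positive probability with label $i$. If $0<\lambda_n=o(n)$, then almost surely*
$$\limsup_{n\to\infty}\big(1-\gamma(I-Z)\big)\le2(1-\rho).$$

*Proof.* Let $J$ be the diagonal matrix of labels $\pm1$, and let $A$ be positive definite. Expanding $(u\pm v)^TA(u\pm v)$ and rescaling $u$ and $v$ shows that
$$\kappa(A)=\frac{1+\gamma(A)}{1-\gamma(A)}$$
is the least $\kappa\ge1$ with $JAJ\preceq\kappa A$. Inverting this inequality gives $\kappa(A^{-1})=\kappa(A)$.

The eigenvalues of $I-Z$ are $\min(1,\lambda/s_i)$, so
$$\lambda(K+\lambda I)^{-1}\preceq I-Z\preceq2\lambda(K+\lambda I)^{-1}.$$
Thus $\kappa(I-Z)$ and $\kappa(K+\lambda I)$ agree within a factor of 2. Since $1-\gamma=2/(\kappa+1)$, so do $1-\gamma(I-Z)$ and $1-\gamma(K+\lambda I)$. The first claim follows from $\gamma(K+\lambda I)\le\rho$.

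For the second, fix $\epsilon>0$. Choose finite real combinations $\sum a_l\phi(x_l')$ and $\sum b_l\phi(y_l')$ of unit norm, with $x_l'\in M_1$ and $y_l'\in M_2$, whose inner product exceeds $\rho-\epsilon$. Replace each feature vector by the average over the observations with the same label in a fixed neighborhood of its point. For small enough neighborhoods, each combination changes by at most $\epsilon$.

By the law of large numbers, the resulting coefficient vectors satisfy $|u|^2+|v|^2=O(1/n)$ almost surely. Hence $\lambda_n(|u|^2+|v|^2)\to0$. Substituting $u,v$ in (1) and letting $\epsilon\to0$ gives $\gamma(K+\lambda_nI)\to\rho$. ∎

The condition $\lambda_n=o(n)$ is mild. If $k(x,x)\le1$ and $\lambda\ge cn$ with $0<c\le1$, then $I-Z\succeq cI$, and the relative fitting error is at least $c$.

### B. Complex Extension of a Manifold

Call $k$ *uniformly entire* if $\phi$ extends to a holomorphic map $\mathbb C^d\to\mathcal H\setminus\{0\}$ and
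$$\frac{|\langle\phi(z),\phi(w)\rangle|}{\|\phi(z)\|\,\|\phi(w)\|}\to1\quad\text{uniformly as }|z-w|\to0. \tag{2}$$

For the Gaussian kernel $e^{-|x-y|^2/2\sigma^2}$, take
$$\phi(z)=e^{-\sum_jz_j^2/2\sigma^2}\big((z/\sigma)^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N^d}.$$
The ratio in (2) is then $e^{-|z-w|^2/2\sigma^2}$. For the kernel $c+x\cdot y$ with $c>0$, take $\phi(z)=(\sqrt c,z)$. The squared ratio is at least $1-|z-w|^2/c$. Under products of kernels the ratios multiply. The class therefore contains Gaussian kernels, inhomogeneous polynomial kernels and their products.

Define the *hull* of $M$ by
$$\widehat M=\{z\in\mathbb C^d:\phi(z)\in H(M)\}.$$
It is the common zero set of the entire functions $\langle\phi(\cdot),h\rangle$ with $h\perp H(M)$. It is therefore a closed analytic set containing $M$. We use the basic theory of analytic sets as presented in [12].

**Lemma 2.** *(a) If $k$ is uniformly entire and $\rho<1$, then $\operatorname{dist}(\widehat M_1,\widehat M_2)>0$.*

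*(b) An analytic set $A\subset\mathbb C^d$ containing an $m$-dimensional $C^1$ submanifold of $\mathbb R^d$ has complex dimension at least $m$.*

*Proof.* (a) The ratio in (2) is at most $\rho$ for $z\in\widehat M_1$ and $w\in\widehat M_2$.

(b) Replace $A$ by its singular set for as long as that set contains the submanifold. The dimension drops at each step, so eventually some point of the submanifold is a regular point of $A$. The complex tangent space there contains $m$ independent real vectors, and these are also independent over $\mathbb C$. ∎

Thus a positive angle requires the manifolds to stay apart after continuation to $\mathbb C^d$, including at infinity.

## III. Complex Hypersurfaces at Positive Distance

We use the following standard facts.

**(F1)** If $W$ is a closed analytic hypersurface, then $-\log\operatorname{dist}(\cdot,W)$ is plurisubharmonic off $W$, because the complement of $W$ is pseudoconvex [13, §2.6].

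**(F2)** Let $C$ be an irreducible closed analytic curve in a domain $\Omega\subset\mathbb C^2$. Composing its normalization with the universal covering gives a holomorphic surjection $f:\Delta\to C$, where $\Delta$ is the unit disc or the plane. We call $f$ a *uniformization*. If the image of a path in $\Delta$ converges in $\Omega$, then the path converges in $\Delta$. Indeed, the normalization is proper with finite fibers, and a convergent path lifts to a convergent path under a covering.

**(F3)** For planar Brownian motion $B$, an integral $\int h\,dB$ is a planar Brownian motion run with the clock $\int|h|^2dt$, possibly on an enlarged probability space. It converges if the total clock is finite, and has dense range otherwise. This applies to holomorphic functions of $B$. A real continuous local martingale that is bounded above has finite total quadratic variation. A nonnegative continuous local supermartingale has a finite limit [14, Chs. II, IV, V].

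In Sections III-A and III-B, $V$ and $W$ are irreducible closed analytic curves in $\mathbb C^2$ with $\operatorname{dist}(V,W)=\delta>0$. Their uniformizations are $f:\Delta_V\to V$ and $g:\Delta_W\to W$.

### A. Coupling of Brownian Paths

A *Brownian path on $V$ from $\alpha\in\Delta_V$* is $\xi_t=f(B_t)$, where $B$ starts at $\alpha$ and runs until its exit time $\tau\le\infty$ from $\Delta_V$. We allow reparametrization of time. Paths on $W$ are defined in the same way. By (F2), such a path almost surely does not converge.

**Lemma 3.** *For all $\alpha\in\Delta_V$ and $\beta\in\Delta_W$, there is a coupling of Brownian paths $\xi$ on $V$ from $\alpha$ and $\eta$ on $W$ from $\beta$, on a common time interval, such that $\eta_t-\xi_t$ converges almost surely to a point of the line $\mathbb C\,(g(\beta)-f(\alpha))$.*

*Proof.* Put $v=g(\beta)-f(\alpha)$, and let $\ell$ be a linear form with kernel $\mathbb Cv$. The function $\ell(g(b))-\ell(f(a))$ is holomorphic on $\Delta_V\times\Delta_W$ and vanishes at $(\alpha,\beta)$. It is not identically zero, since otherwise $V$ and $W$ would be the same line.

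Let $C$ be an irreducible component of its zero set through $(\alpha,\beta)$, with uniformization $(\varphi,\psi):\Delta\to C$. Run Brownian motion $B$ in $\Delta$ from a preimage of $(\alpha,\beta)$, and set
$$\xi=f(\varphi(B)),\qquad\eta=g(\psi(B)).$$
Then $\eta-\xi=h(B)v$ for a holomorphic function $h$ with $|h|\ge\delta/|v|$. The range of $h(B)$ is not dense, so $h(B)$ converges by (F3).

It remains to check that both paths run for their whole lifetime. Suppose $\varphi(B)$ converges in $\Delta_V$. Then $\xi$ converges, and hence so does $\eta$. By (F2) for $W$, the path $\psi(B)$ converges in $\Delta_W$. By (F2) for $C$, the path $B$ converges in $\Delta$, which has probability zero.

In particular $\varphi$ is nonconstant. By (F3), $\varphi(B)$ is a reparametrized Brownian motion from $\alpha$, run up to some time. It stays in $\Delta_V$ and does not converge there, so that time is its exit time. The same argument applies to $\psi(B)$. ∎

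Define the set of *limiting increments* of a path on $[0,\tau)$ by
$$\Gamma(\xi)=\bigcap_{T<\tau}\overline{\{\xi_t-\xi_s:T\le s,t<\tau\}}.$$
This closed set is unchanged by reparametrization, by deleting an initial segment, and by adding a convergent path.

**Lemma 4.** *There is a deterministic closed set $\Gamma_0$ such that $\Gamma(\xi)=\Gamma_0$ almost surely, for a Brownian path on $V$ from any starting point.*

*Proof.* In Lemma 3 we have $\Gamma(\xi)=\Gamma(\eta)$. Keeping $\beta$ fixed shows that the law of $\Gamma(\xi)$ does not depend on $\alpha$.

For $v\in\mathbb C^2$, consider the bounded random variable
$$r_v=\operatorname{dist}(v,\Gamma(\xi))=\lim_{T\uparrow\tau}\ \inf_{T\le s,t<\tau}|\xi_t-\xi_s-v|.$$
Its mean $c_v$ does not depend on the starting point. Let $\tau_n$ be the exit times of relatively compact discs exhausting $\Delta_V$. The strong Markov property gives $\mathbb E[r_v\mid\mathcal F_{\tau_n}]=c_v$. Martingale convergence then gives $r_v=c_v$ almost surely. The values $r_v$ on a countable dense set of $v$ determine $\Gamma(\xi)$. ∎

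### B. A Line of Limiting Increments

The distance to $W$, viewed from the moving point $\xi_t$, converges. This confines the late increments of the path to one complex direction, where planar recurrence applies.

**Lemma 5.** *The set $\Gamma_0$ contains a complex line through the origin.*

*Proof.* Reparametrize $\xi=f(B)$ by the clock $\int|f'(B)|^2dt$. The total clock is infinite because $\xi$ does not converge. We obtain
$$d\xi_t=e_t\,dB'_t,\qquad0\le t<\infty,$$
where $B'$ is a planar Brownian motion and $e_t\in\mathbb C^2$ is a progressively measurable unit vector.

*Step 1: a limiting gradient.* Let $u=-\log\operatorname{dist}(\cdot,W)$. For $|a|\le\delta/2$, the function $u(f(\cdot)+a)$ is subharmonic by (F1) and is at most $\log(2/\delta)$. Hence $u(\xi_t+a)$ has a finite limit almost surely. The functions $a\mapsto u(\xi_t+a)$ are $(2/\delta)$-Lipschitz on this ball, so almost surely they converge uniformly on it.

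Let $\tilde u=u*\chi$, where $\chi$ is a smooth probability density supported in the ball of radius $\delta/16$. This function is smooth and plurisubharmonic at distance greater than $\delta/16$ from $W$. On $|a|\le\delta/4$, the functions $\tilde u(\xi_t+a)$ converge uniformly, together with their gradients.

Their limit is not constant. To see this, let $D_t=\operatorname{dist}(\xi_t,W)$, which has a finite limit. Let $a_t$ have length $\delta/4$ and point from $\xi_t$ toward a nearest point of $W$. Then
$$\tilde u(\xi_t+a_t)-\tilde u(\xi_t)\ge\log\frac{D_t-\delta/16}{D_t-3\delta/16},$$
and the right side has a positive limit.

The limiting gradient is therefore nonzero at some rational point of the ball. By countability, we can fix a deterministic $a$ for which
$$\nu_t=\nabla\tilde u(\xi_t+a)\to\nu\ \text{ almost surely},\qquad\mathbb P(\nu\ne0)>0.$$
Here the real gradient is regarded as a vector of $\mathbb C^2$.

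*Step 2: motion along the gradient dies out.* By Itô's formula and plurisubharmonicity,
$$\tilde u(\xi_t+a)=\tilde u(\xi_0+a)+\operatorname{Re}\int_0^t\langle e_s,\nu_s\rangle\,dB'_s+A_t,$$
where $A$ is nondecreasing and $A_0=0$. The left side is bounded above, and hence so is the local martingale. By (F3), $\int_0^\infty|\langle e_t,\nu_t\rangle|^2dt<\infty$.

For each integer $n$, let $q_n=\nu_n/|\nu_n|$, or a fixed unit vector if $\nu_n=0$. Put $p_n=(-\overline{q_{n,2}},\overline{q_{n,1}})$. The orthonormal basis $(p_n,q_n)$ is determined at time $n$. On $\{\nu\ne0\}$, the vectors $p_n$ converge to a unit vector $p$. Since $\nu_t$ converges, on the same event we have, for every fixed $R$,
$$\int_n^{n+R+1}|\langle e_t,q_n\rangle|^2dt\to0. \tag{3}$$

*Step 3: recurrence in the remaining direction.* By (F3), there are planar Brownian motions $b_n,b_n'$ starting at 0 such that, for $t\ge n$,
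$$\xi_t-\xi_n=b_n(S_n(t))\,p_n+b_n'(S_n'(t))\,q_n.$$
The clocks are $S_n'(t)=\int_n^t|\langle e_s,q_n\rangle|^2ds$ and $S_n(t)=t-n-S_n'(t)$.

Fix $c\in\mathbb C$ and $\epsilon,\theta>0$. By recurrence and continuity, choose $R$ and $s_0\in(0,1)$ so that each of the following events has probability at least $1-\theta$:

- $b_n$ comes within $\epsilon$ of $c$ before time $R$;
- $b_n'$ stays within $\epsilon$ of 0 until time $s_0$.

Let $E_n$ be their intersection. By Fatou's lemma, infinitely many $E_n$ occur with probability at least $1-2\theta$. No independence is needed.

On $\{\nu\ne0\}$, (3) gives $S_n'(n+R+1)\le s_0$ and $S_n(n+R+1)\ge R$ for all large $n$. For such $n$, the event $E_n$ supplies a time $t\ge n$ with $|\xi_t-\xi_n-cp_n|\le2\epsilon$. Therefore
$$\mathbb P\big(\nu\ne0,\ \operatorname{dist}(cp,\Gamma_0)>2\epsilon\big)\le2\theta.$$
Let $\theta\to0$, then $\epsilon\to0$, and let $c$ range over a countable dense set. Almost surely on $\{\nu\ne0\}$, we obtain $\mathbb Cp\subset\Gamma_0$. This event has positive probability. ∎

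### C. Rigidity

**Theorem 6.** *Let $V,W\subset\mathbb C^d$, $d\ge2$, be irreducible closed analytic hypersurfaces with $\operatorname{dist}(V,W)>0$. Then $V$ and $W$ are parallel affine hyperplanes.*

*Proof.* First let $d=2$. Take a line $L\subset\Gamma_0$ from Lemma 5 and a linear form $\ell$ with kernel $L$. We claim that
$$\ell(V)\cap\ell(W)=\emptyset. \tag{4}$$
Otherwise, Lemma 3 gives paths with $\eta_s-\xi_s\to b\in L$. Since $L\subset\Gamma(\xi)$, there are times $s_n,t_n\to\tau$ with $\xi_{t_n}-\xi_{s_n}\to b$. Then $\eta_{s_n}-\xi_{t_n}\to0$, which contradicts $\operatorname{dist}(V,W)>0$.

We next recall a classical fact: if an irreducible closed curve $C$ is at positive distance from a line $\{\ell=c\}$, then $C$ is a parallel line. Indeed, $-\log\operatorname{dist}(\cdot,C)$ is subharmonic and bounded above on that line, so it is constant there. The distance between $C$ and the line is therefore attained. Thus $|\ell-c|$ has a positive minimum on $C$, and $\ell$ is constant on $C$ by the open mapping theorem.

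If $\ell$ were nonconstant on $V$, then $\ell(V)$ would be open. By (4), $W$ would be at positive distance from a line $\{\ell=c\}$, and so would be a line parallel to $L$. Applying the fact again would make $\ell$ constant on $V$, a contradiction. Hence $V$ is a line parallel to $L$, and by the same fact so is $W$.

Now let $d>2$. Fix a regular point $z\in V$ with tangent space $T$, and any $w\in W$. An affine complex 2-plane $\Pi$ through $z$ and $w$ lies in neither hypersurface, so it meets each in a set of pure dimension one. By the case $d=2$, all components of these two sets are parallel lines. Thus there is a nonzero $e\in\Pi-z$ with
$$z+\mathbb Ce\subset V,\qquad w+\mathbb Ce\subset W.$$
Necessarily $e\in T$, and $e\notin\mathbb C(w-z)$ because $w\notin V$.

If $w-z\in T$, any choice with $\Pi-z\not\subset T$ contradicts these two conditions. So $w-z\notin T$. For nonzero $v\in T$, the choice $\Pi=z+\operatorname{span}(v,w-z)$ then forces $e\in\mathbb Cv$. Hence $z+T\subset V$ and $w+T\subset W$. Irreducibility gives equality. ∎

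As a by-product, a smooth hypersurface that is uniformly flat in the sense of [7] is connected or is a union of parallel hyperplanes. Its uniform tubular neighborhood keeps distinct components at positive distance.

## IV. Independence of Manifolds

### A. Lower Bound for Hypersurfaces

The hypersurfaces below need not be closed. They may be arbitrarily small patches.

**Theorem 7.** *Let $k$ be uniformly entire, and let $M_1,M_2$ be connected $C^1$ submanifolds of $\mathbb R^d$ of dimension $d-1\ge1$. Unless they lie in two distinct parallel hyperplanes, $\rho=1$. In that case, for i.i.d. observations with full support and $0<\lambda_n=o(n)$,*
$$\gamma(I-Z)\to1\quad\text{almost surely}.$$
*If they lie in parallel hyperplanes at distance $\delta$ and $k$ is Gaussian, then $\rho=e^{-\delta^2/2\sigma^2}$.*

*Proof.* Suppose $\rho<1$. By Lemma 2(a), the hulls are at positive distance, so both are proper analytic subsets of $\mathbb C^d$. Let $V_i$ be the union of the $(d-1)$-dimensional components of $\widehat M_i$. The set $M_i\setminus V_i$ is open in $M_i$ and lies in an analytic set of dimension at most $d-2$. By Lemma 2(b) it is empty.

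Apply Theorem 6 to each component of $V_1$ paired with each component of $V_2$. All these components are level sets of one nonzero complex linear form $\ell$. There are countably many of them and $M_i$ is connected, so $\ell$ is constant on $M_i$.

At least one of $\operatorname{Re}\ell$ and $\operatorname{Im}\ell$ is nonzero on $\mathbb R^d$. Thus $M_1$ and $M_2$ are open subsets of parallel real hyperplanes. By the identity theorem each hull contains its whole hyperplane, so the two hyperplanes are distinct. The statement on leakage follows from Theorem 1.

For the last claim, rotate so that $M_i\subset\{x_1=c_i\}$. The Gaussian feature map factors as $\phi_1(x_1)\otimes\phi'(x_2,\dots,x_d)$. Each hull contains its hyperplane, so $H(M_i)=\phi_1(c_i)\otimes H(\mathbb R^{d-1})$. Hence $\rho=\langle\phi_1(c_1),\phi_1(c_2)\rangle=e^{-\delta^2/2\sigma^2}$. ∎

When $\rho=1$, the matrix $I-Z$ eventually has no constant-factor block-diagonal approximation. Indeed, if $B\preceq I-Z\preceq CB$ with $B$ block diagonal, then $JBJ=B$ gives $C\ge\kappa(I-Z)\to\infty$.

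### B. Exact Criterion for Algebraic Manifolds

Call $M\subset\mathbb R^d$ *algebraic* if it is a connected real-analytic submanifold whose Zariski closure $V\subset\mathbb C^d$ has complex dimension $\dim M$. Arcs of circles and polynomial curves are examples. The variety $V$ is irreducible because $M$ is connected and analytic. For a real polynomial $p=\sum p_\alpha x^\alpha$, write
$$\|p\|_\sigma^2=\sum_\alpha\alpha!\,\sigma^{2|\alpha|}p_\alpha^2.$$

**Theorem 8.** *Let $k$ be Gaussian with any bandwidth $\sigma$. Let $M_1,M_2$ be algebraic, with Zariski closures $V_1,V_2$. The following are equivalent:*

*(a) $\rho<1$;*

*(b) $\operatorname{dist}(V_1,V_2)>0$;*

*(c) some real polynomial $p$ has $p(0)=1$ and $p(x-y)=0$ for all $x\in M_1$, $y\in M_2$.*

*For arbitrary nonempty sets $M_1,M_2\subset\mathbb R^d$, a polynomial of degree $m$ as in (c) gives*
$$1-\rho^2\ge\left[8^m\binom{d+2m}{d}\|p\|_\sigma^2\right]^{-1}. \tag{5}$$

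*Proof.* (a)⇒(b). An irreducible variety is also irreducible as an analytic set [15]. By Lemma 2(b), $\widehat M_i\cap V_i$ has the same dimension as $V_i$, so $V_i\subset\widehat M_i$. Now apply Lemma 2(a).

(b)⇒(c). By Chevalley's theorem, the difference set $V_1-V_2$ is constructible. Its Euclidean and Zariski closures therefore agree [15], and they omit 0. Choose a polynomial that vanishes on this set and equals 1 at 0, and take the real parts of its coefficients.

It remains to prove (5), which gives (c)⇒(a). Rescale so that $\sigma=1$. Use the Fock space of entire functions, with
$$\|F\|^2=\pi^{-d}\int_{\mathbb C^d}|F(z)|^2e^{-|z|^2}dz$$
and orthonormal basis $e_\alpha=z^\alpha/\sqrt{\alpha!}$. For real $x$, the functions $e^{z\cdot x-|x|^2/2}$ are feature vectors for $k$. In this model, $H(M)^\perp$ consists of the functions vanishing on $M$. The operators $T_aG(z)=e^{z\cdot\bar a-|a|^2/2}G(z-a)$ satisfy Moyal's identity [16, Ch. 1]:
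$$\pi^{-d}\int_{\mathbb C^d}|\langle F,T_aG\rangle|^2da=\|F\|^2\|G\|^2. \tag{6}$$

We construct separating polynomials that are bounded uniformly over complex translations. Let $\mathcal P$ be the space of polynomials of degree at most $m$, and let $P(z,w)=p(z-w)\in\mathcal P\otimes\mathcal P$. For $a\in\mathbb C^d$, let $Q_a$ be the orthogonal projection of $\mathcal P$ onto its members vanishing on $M_1-a$. Put
$$P_a=(Q_a\otimes I)P,\qquad g_a(z)=P_a(z,z).$$
Then $g_a=0$ on $M_1-a$. For $w\in M_2-a$, the polynomial $P(\cdot,w)$ already vanishes on $M_1-a$. It is fixed by $Q_a$, and so $g_a(w)=P(w,w)=1$.

To bound $g_a$, use the unitary coordinates $(z\pm w)/\sqrt2$. They give
$$\|P_a\|\le\|P\|=\|p(\sqrt2\,\cdot)\|\le2^{m/2}\|p\|.$$
Restriction to $z=w$ sets the difference coordinates to zero, which does not increase the norm, and dilates the others by $\sqrt2$. Since $\deg P_a\le2m$, we get $\|g_a\|\le2^m\|P_a\|$. Thus $\|g_a\|^2\le8^m\|p\|^2$ and $\deg g_a\le2m$.

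Let $u\in H(M_1)$ and $v\in H(M_2)$. The function $T_ag_a$ vanishes on $M_1$, and $T_a(1-g_a)$ vanishes on $M_2$. Hence $\langle v,T_a1\rangle=\langle u+v,T_ag_a\rangle$. Expanding $g_a$ in the basis and applying Cauchy–Schwarz gives
$$|\langle v,T_a1\rangle|^2\le8^m\|p\|^2\sum_{|\alpha|\le2m}|\langle u+v,T_ae_\alpha\rangle|^2.$$
Integrating over $a$ and using (6) yields
$$\|v\|^2\le8^m\binom{d+2m}{d}\|p\|^2\,\|u+v\|^2.$$
The infimum of $\|u+v\|^2$ over all $u$ and unit $v$ is $1-\rho^2$, which proves (5). ∎

Together with Theorem 1, (5) bounds the leakage away from 1 for every sample and every $\lambda$. The criterion (c) does not involve the bandwidth, so no choice of $\sigma$ can create a positive angle. For manifolds in general position, it reduces to a condition on tangent spaces.

**Corollary 9.** *Let $k$ be Gaussian and $M_1,M_2$ algebraic. If $T_xM_1+T_yM_2=\mathbb R^d$ for some $x\in M_1$ and $y\in M_2$, then $\rho(M_1,M_2+t)=1$ for every $t\in\mathbb R^d$. Otherwise, $\rho(M_1,M_2+t)<1$ for all $t$ outside the zero set of a nonzero polynomial. The second case holds whenever $\dim M_1+\dim M_2<d$.*

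*Proof.* In the first case $M_1-M_2$ has interior, so (c) fails for every translate.

In the second case, suppose the difference map $V_1\times V_2\to\mathbb C^d$ had Zariski-dense image. Its differential would then be surjective on a nonempty Zariski-open set of regular points. That set meets the Zariski-dense subset $M_1\times M_2$. At such a point the complex tangent spaces are the complexified real ones, so the real ones span $\mathbb R^d$, a contradiction.

Hence a nonzero real polynomial $q$ vanishes on $M_1-M_2$. When $q(t)\ne0$, take $p(x)=q(x+t)/q(t)$ in (5). ∎

## V. Examples

### A. Lines and Circles

The simulated clustering data of [1] are generated from a line and a circle, and the kernel is a cubic polynomial kernel times a Gaussian. Theorem 7 gives $\rho=1$ for these curves, and for any arcs of them, however far apart. It also gives $\rho=1$ for any two circles in the plane. In contrast, by Corollary 9, two circles in $\mathbb R^3$ have a positive angle under the Gaussian kernel after almost every translation of one of them.

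For concentric circles of radii $a\ne b$ and the Gaussian kernel with $\sigma=1$, the nearly common directions are explicit. For $j\ge1$, put
$$u_{r,j}=\int_0^{2\pi}\cos(j\theta)\,\phi(r\cos\theta,r\sin\theta)\,d\theta.$$
Then $\langle u_{r,j},u_{s,j}\rangle=2\pi^2e^{-(r^2+s^2)/2}I_j(rs)$, where $I_j$ is the modified Bessel function. By its power series, the cosine between $u_{a,j}$ and $u_{b,j}$ is
$$\frac{I_j(ab)}{\sqrt{I_j(a^2)I_j(b^2)}}=1-\frac{(a^2-b^2)^2}{8j}+O(j^{-2}).$$
The squared norms of these vectors decay factorially in $j$, so they affect the representation only when $\lambda/n$ is very small. The lower bound is therefore compatible with good results at moderate regularization.

### B. Kernels Outside the Class

Uniformity in (2) cannot be dropped. The kernel $e^{-(|x|^2-|y|^2)^2}$ has a nowhere vanishing entire feature map. It sends each sphere centered at the origin to a single vector, so two distinct such spheres have $\rho<1$.

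The conclusion also fails for the Laplace kernel $e^{-|x-y|/\sigma}$, whose function space is the Sobolev space of order $(d+1)/2$ (see [6]). If $\operatorname{dist}(M_1,M_2)>0$, choose a bounded smooth function $\chi$ with bounded derivatives that equals 0 on $M_1$ and 1 on $M_2$. Multiplication by $\chi$ has some finite norm $C$ on this space. For $u\in H(M_1)$, $v\in H(M_2)$ and every $F$ in the space, we have $\langle v,F\rangle=\langle u+v,\chi F\rangle$. Hence $\|v\|\le C\|u+v\|$, and any two sets at positive distance have a positive angle under this kernel.
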